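\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\one}{\mathbf{1}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{example}{Example}[section]

\title{Matching without Replacement under Covariate Shift:\\ A Sharp, Dimension-Free Optimal Transport Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Matching transfers labels from a source sample to a target population. Matching with replacement keeps distances short, but it can put most of the weight on a few observations. Matching without replacement controls the weights, but rates for its distances have been available mainly for regular Euclidean distributions. We show that both advantages can be had in every complete separable metric space. Suppose that there are $m$ source points and that the expected ratio of target to source points is everywhere at most $\lambda<1$. Then optimal matching without replacement costs at most a constant times nearest-neighbor matching from $(1-\varepsilon)(1-\sqrt\lambda)^2m$ source points. The constant depends only on $\varepsilon$ and the transport exponent, and the coefficient $(1-\sqrt\lambda)^2$ is best possible. We also find the exact coefficients for limited reuse and for trimmed empirical measures. As an application, we determine up to absolute constants the design-conditional minimax risk of estimating the target mean of a Lipschitz regression function. This holds for every pair of source and target distributions with finite first moments, without any overlap assumption. Nearest-neighbor weights can miss this risk by a factor of order $\sqrt{m/\log m}$, however the number of neighbors is chosen.
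\end{abstract}

\section{Introduction}

Many learning tasks use labels collected in one population to estimate a quantity in another. Examples include evaluating a predictor under covariate shift and estimating the untreated outcome of a treated group. One observes covariates $Z_1,\dots,Z_m$ from a source distribution $P$, with labels $Y_j=f(Z_j)+\xi_j$, and seeks the mean of $f$ under a target distribution $Q$. A standard approach reweights the labels:
\begin{equation}\label{eq:est}
\widehat\theta_w=\sum_{j=1}^m w_jY_j,\qquad P_w=\sum_{j=1}^m w_j\delta_{Z_j},
\end{equation}
where $w$ is a probability vector computed from the covariates. If $f$ is $L$-Lipschitz and the noise is independent and centered with variance at most $\sigma^2$, the mean absolute error given the covariates is at most
\begin{equation}\label{eq:tradeoff}
L\,W_1(Q,P_w)+\sigma\|w\|_2 .
\end{equation}
Good weights must therefore be close to the target in transport cost and also evenly spread.

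Two classical schemes each control one of these terms. The first is \emph{matching with replacement}, which sends each target point to its nearest source point \citep{AI06}. It minimizes the transport cost. Its weights are controlled by geometric arguments such as the cone lemma of \citet{Stone}, whose constants grow exponentially with the dimension. In general metric spaces these arguments fail, and nearest-neighbor rules can be inconsistent \citep{CG}.

The second is \emph{matching without replacement}, which uses each source point at most once. Its weights are bounded by construction, but target points now compete, and a local shortage can force a long match. \citet{Savje} shows that the resulting estimator is in general inconsistent when target points outnumber source points in part of the space. On the positive side, \citet{AI12} control the matching distances for regular densities on a box in $\mathbb R^D$, when the source sample is polynomially larger than the target sample. \citet{GR} prove that the average Euclidean distance tends to zero when source points are locally in excess. Sharp rates are known for regular Euclidean models \citep{dBM,AALS,Kanoria}. Most recently, \citet{Jin} establishes root-$n$ balance of smooth functions for quadratic matching in dimensions $D\le3$.

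These results leave two questions open. Does a local excess of source points make matching without replacement as accurate as nearest-neighbor matching for \emph{every} distribution and metric, and how much of the sample is lost? And how small can \eqref{eq:tradeoff} be made for a given pair $(P,Q)$?

We answer both. Our main tool is a single hierarchy of sets, built from $P$ alone, in which every point belongs to a set of each prescribed mass. The diameter of that set is controlled by the radius that the point itself needs to capture the same mass. The construction uses no covering or doubling assumption, and it reduces competition between target points to binomial counts in fixed sets. It gives three results: (1) a comparison between matching with limited reuse and nearest-neighbor matching, with a constant independent of the space and the distributions; (2) the exact threshold on the sample size for which this comparison holds; and (3) a formula, up to absolute constants, for the expected minimum of \eqref{eq:tradeoff} and the corresponding minimax risk.

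For example, when $P=Q$, matching $n$ points into $m>n$ points without replacement is as accurate, up to a constant, as matching with replacement into almost $(\sqrt m-\sqrt n)^2$ points. We also obtain optimal worst-case rates on the cube without density assumptions, and consistency of pair matching for every integrable regression function.

\subsection{Related Literature}

Two further lines of work are relevant. The first studies empirical transport costs. Bounds for uniform weights appear in \citet{FG} and \citet{WB}, and \citet{Boe} compares empirical measures with optimal quantizers. \citet{dBM} show that trimming accelerates convergence in low-dimensional Euclidean spaces. \citet{HHP} prove exponential tails for non-critical stable allocations in $\mathbb R^D$. Matching from the bottom of a hierarchy upward is a standard device in this literature. Each level of our hierarchy uses the filtering step of \citet{CGTS}, which also underlies the density nets of \citet{CDG}. Our contribution is to combine these levels so that both the mass and the diameter are controlled at every point.

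The second line studies optimal weighting. \citet{Donoho} shows that affine estimators of linear functionals are nearly minimax over convex classes. \citet{Kallus} interprets matching as minimizing worst-case Lipschitz bias. \citet{AK} compute optimal weights for a given design and analyze them asymptotically under regularity conditions on the covariates. The estimator in Section~\ref{sec:minimax} is of this known type; what is new is the evaluation of its risk for arbitrary $(P,Q)$. \citet{MDWB} treat estimation without overlap for reproducing kernel classes. Finally, \citet{XL} describe partial transport through unions of transport balls whose center weights and radii vary together. We use that description, and its joint convexity, in our lower bounds.

\section{A Universal Bound for Matching with Limited Reuse}\label{sec:main}

\subsection{Preliminaries and Existing Weighting Schemes}

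Throughout, $(\X,d)$ is a complete separable metric space, $B(x,r)$ is a closed ball, and $p\ge1$. The distributions $P$ and $Q$ have finite $p$th moments. The samples $Z_1,Z_2,\ldots\sim P$ and $X_1,\dots,X_n\sim Q$ are all independent. We write $Q_n=n^{-1}\sum_i\delta_{X_i}$, and we allow $n=\infty$ with $Q_\infty=Q$. The probability simplex in $\mathbb R^m$ is $\Delta_m$.

\begin{definition}[Transport cost]
For probability measures $\mu,\mu'$ on $\X$, let $W_p^p(\mu,\mu')=\min_\pi\int d(x,z)^p\,d\pi(x,z)$, where $\pi$ ranges over their couplings.
\end{definition}

The schemes we consider differ in the cap $b$ that they place on each weight. Their expected cost is
\begin{equation}\label{eq:T}
T_p(b)=\E\min_{w\in\Delta_m,\ \max_jw_j\le b}W_p^p(Q_n,P_w).
\end{equation}
Equivalently, $T_p(b)$ is the $p$th moment of the smallest radius at which the union of transport balls around the capped measures $P_w$ contains $Q_n$.

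\paragraph{(1) Matching with Replacement.}
Without a cap, each point uses its nearest neighbor. With $k$ source points the expected cost is
\[
\nu_{k,p}(Q)=\int\E\,N_k(x)^p\,dQ(x),\qquad N_k(x)=\min_{j\le k}d(x,Z_j).
\]
In particular, $T_p(b)\ge\nu_{m,p}(Q)$ for every $b$.

\paragraph{(2) Matching with Limited Reuse.}
Let $b=c/n$ for a positive integer $c$. By integrality of the transportation polytope, the minimum in \eqref{eq:T} is attained by an assignment that uses each source point at most $c$ times. The case $c=1$ is optimal pair matching, that is, matching without replacement.

\paragraph{(3) Trimmed Empirical Measures.}
Let $n=\infty$, $Q=P$ and $b=1/(\lambda m)$. Then \eqref{eq:T} is the cost between $P$ and the best measure obtained by trimming a fraction $1-\lambda$ of the empirical mass, as studied by \citet{dBM}.

\subsection{The Effective Sample Size}

Our only assumption is that expected demand stays below expected capacity.

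\begin{assumption}[Spare capacity]\label{ass}
The following conditions hold.
\begin{itemize}
\item[(i)] Either $n<\infty$ and $b=c/n$ for a positive integer $c$, or $n=\infty$ and $b>0$, in which case we set $c=\infty$.
\item[(ii)] For some $\lambda\in(0,1)$, we have $Q(A)\le\lambda\,bm\,P(A)$ for every Borel set $A$.
\end{itemize}
\end{assumption}

\begin{remark}
For pair matching, condition (ii) reads $nQ\le\lambda mP$. It says that the propensity score $n\,dQ/(n\,dQ+m\,dP)$ is at most $\lambda/(1+\lambda)<1/2$. Some such condition is necessary. The mean of a capped measure is dominated by $bmP$, so joint convexity gives $T_p(b)\ge\inf\{W_p^p(Q,\mu):\mu\le bmP\}$. This bound is positive if $Q\le bmP$ fails, and it does not decrease when the samples grow with $bm$ fixed. This is the obstruction identified by \citet{Savje}.
\end{remark}

Define
\begin{equation}\label{eq:kappa}
\kappa_c(\lambda)=1+c\lambda-(c+1)\lambda^{c/(c+1)}\quad(c<\infty),\qquad
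\kappa_\infty(\lambda)=1-\lambda+\lambda\log\lambda .
\end{equation}
These numbers lie in $(0,1)$, and $\kappa_1(\lambda)=(1-\sqrt\lambda)^2$.

\begin{theorem}\label{thm:main}
For every $p\ge1$ and $\varepsilon\in(0,1)$ there is a finite constant $C(p,\varepsilon)$ with the following property. Under Assumption~\ref{ass}, for every integer $1\le k\le(1-\varepsilon)\kappa_c(\lambda)m$,
\[
\nu_{m,p}(Q)\le T_p(b)\le C(p,\varepsilon)\,\nu_{k,p}(Q).
\]
The constant does not depend on $\X$, $d$, $P$, $Q$, $m$, $n$, $b$ or $\lambda$.
\end{theorem}

We next show that the coefficient $\kappa_c(\lambda)$ cannot be increased.

\begin{theorem}\label{thm:sharp}
Fix $p\ge1$, $\lambda\in(0,1)$, $c\in\{1,2,\dots,\infty\}$ and $\gamma>\kappa_c(\lambda)$. The ratio $T_p(b)/\nu_{\lceil\gamma m\rceil,p}(Q)$ is unbounded over instances satisfying Assumption~\ref{ass}, even when $P=Q$ and $\X$ has two points.
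\end{theorem}

Together, the theorems identify $\kappa_c(\lambda)m$ as the effective sample size of capped matching. An isolated cluster forces a loss of sample size, because it can contain some source points without containing enough of them. Theorem~\ref{thm:main} says that no geometry forces a larger loss.

\begin{remark}
We do not decide the endpoint $\varepsilon=0$, and we have not optimized the constants. Sharpness refers to a statement valid for all distributions. For uniform distributions and $\lambda\to1$, the specialized bounds of \citet{Kanoria} have a better dependence on $1-\lambda$.
\end{remark}

\section{Unified Guarantees for Estimation under Covariate Shift}\label{sec:app}

We now turn to statistical consequences. Table~\ref{tab} summarizes them.

\begin{table}[ht]
\centering
\caption{Summary of the statistical results}\label{tab}
\begin{tabular}{l|l|l}
\hline
\textbf{Setting}&\textbf{Conclusion}&\textbf{Result}\\\hline
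Cube, spare capacity&Optimal worst-case transport rate&Proposition~\ref{prop:cube}\\
Any space, spare capacity&Error bound for pair matching&Proposition~\ref{prop:pair}\\
Any space, any $(P,Q)$&Minimax risk up to absolute constants&Theorem~\ref{thm:minimax}\\
A finite space, $Q\le3P$&Nearest-neighbor weights are suboptimal&Proposition~\ref{prop:nn}\\\hline
\end{tabular}
\end{table}

\subsection{Rates without Density Assumptions}

\begin{proposition}\label{prop:cube}
Let $\X=[0,1]^D$ with the maximum norm. Suppose that Assumption~\ref{ass} holds and that $Q\le\beta P$. Then
\[
T_p(b)\le C_p\left(\frac{\beta}{\kappa_c(\lambda)m}\right)^{\min\{p/D,\,1\}},
\]
where $C_p$ depends only on $p$. The exponent is optimal in the worst case over $P=Q$.
\end{proposition}

For uniform weights, the worst-case exponent is $\min\{p/D,1/2\}$, up to a logarithm at $p=D/2$ \citep{FG}. Thus any fixed amount of trimming improves the worst-case exponent exactly when $p>D/2$. The distribution may be singular or have disconnected support.

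\subsection{Pair Matching in Observational Studies}

Suppose that treated units have outcomes $V_i=f_1(X_i)+\xi_i'$ and controls have outcomes $Y_j=f(Z_j)+\xi_j$. Given the covariates, the errors are independent and centered, with variance at most $\sigma^2$. Let $a:\{1,\dots,n\}\to\{1,\dots,m\}$ be an injection, chosen from the covariates, that minimizes $\sum_id(X_i,Z_{a(i)})$. The conditional effect on the treated and its estimator are
\[
\tau=\frac1n\sum_{i=1}^n(f_1-f)(X_i),\qquad \widehat\tau=\frac1n\sum_{i=1}^n(V_i-Y_{a(i)}).
\]

\begin{proposition}\label{prop:pair}
Suppose that $nQ\le\lambda mP$ with $\lambda<1$, that $k=\lfloor(1-\sqrt\lambda)^2m/2\rfloor\ge1$, and that $f\in L^1(P)$. For every Lipschitz function $h$,
\[
\E|\widehat\tau-\tau|\le C(1,\tfrac12)\operatorname{Lip}(h)\,\nu_{k,1}(Q)+\frac{2m}{n}\|f-h\|_{L^1(P)}+\sigma\sqrt{2/n}.
\]
In particular, for fixed $P,Q,f,\lambda,\sigma$, the error tends to zero as $n\to\infty$ with $m/n$ bounded.
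\end{proposition}

\subsection{Minimax Risk without Overlap}\label{sec:minimax}

We now drop Assumption~\ref{ass}. Let $P$ and $Q$ be arbitrary distributions with finite first moments, possibly mutually singular. The target $Q$ is known, while $P$ need not be. A finite target sample is covered by conditioning on it and taking $Q$ to be its empirical measure.

Fix $L,\sigma>0$ and let $Y_j=f(Z_j)+\xi_j$, with $N(0,\sigma^2)$ errors independent of each other and of the design. As in \citet{AK}, we take the worst case conditionally on the design. We then average over designs:
\begin{equation}\label{eq:risk}
\mathcal R(\widehat\theta)=\E\sup_{\operatorname{Lip}(f)\le L}\E_f\Big[\,\big|\widehat\theta-\textstyle\int f\,dQ\big|\ \Big|\ Z_1,\dots,Z_m\Big],\qquad
\mathcal R_m^*=\inf_{\widehat\theta}\mathcal R(\widehat\theta).
\end{equation}
The supremum is inside the outer expectation. With the opposite order, knowledge of the density ratio can give a smaller risk.

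The population counterpart of \eqref{eq:tradeoff} is
\[
\Psi_m(P,Q)=\inf\Big\{L\,W_1(Q,gP)+\frac{\sigma}{\sqrt m}\|g\|_{L^2(P)}:\ g\ge0,\ \int g\,dP=1\Big\}.
\]

\begin{theorem}\label{thm:minimax}
For all $\X$, $P$, $Q$, $L$, $\sigma$ and $m$ as above,
\[
\frac1{14}\big(L\,\nu_{m,1}(Q)+\Psi_m(P,Q)\big)\le\mathcal R_m^*\le371\big(L\,\nu_{m,1}(Q)+\Psi_m(P,Q)\big).
\]
The upper bound is attained by \eqref{eq:est} with the weights that minimize \eqref{eq:tradeoff} over $\Delta_m$.
\end{theorem}

The first term is the error that remains with noiseless labels. The second trades variance against extrapolation at the population level. The theorem says that meeting both requirements with the same weights costs only a constant factor, and here no sample size is lost. The weights solve a convex program that does not involve $P$. H\"older classes of order $s\le1$ are included by using the metric $d^s$.

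\begin{example}[Weak overlap]\label{ex}
On $[0,1]^D$ with the maximum norm, let $Q$ be uniform and let $P$ have density $(\gamma+1)x_1^\gamma$, where $\gamma>D$. Take $L=\sigma=1$. Then $\nu_{m,1}(Q)\asymp m^{-2/(D+\gamma)}$ and $\Psi_m\asymp m^{-2/(3+\gamma)}$, with constants depending on $D$ and $\gamma$. Hence
\[
\mathcal R_m^*\asymp m^{-2/(\max\{D,3\}+\gamma)}.
\]
\end{example}

Finally, averaging over more neighbors is no substitute for controlling the weights. The $M$-nearest-neighbor weights divide the mass of each target point equally among its $M$ nearest source points, with ties broken by sample index.

\begin{proposition}\label{prop:nn}
There are absolute constants $c_0,C_0>0$ such that, for every sufficiently large $m$, there is a finite metric space with distributions $Q\le3P$ for which the following holds when $L=\sigma=1$. The minimax risk is at most $C_0/\sqrt m$. Yet the $M$-nearest-neighbor estimator has risk \eqref{eq:risk} at least $c_0/\sqrt{\log m}$, even if $M$ is an arbitrary function of the design.
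\end{proposition}

\section*{Supplement: Technical Appendices}

\subsection*{EC.1. Standard Results and Reduction to Finite Spaces}

We use the following facts.
\begin{itemize}
\item[(a)] $W_p$ is a metric, $W_p^p$ is jointly convex, and $W_1(\mu,\mu')=\sup_{\operatorname{Lip}(f)\le1}\int f\,d(\mu-\mu')$ \citep{Villani}.
\item[(b)] If a function on a product of two finite-dimensional convex sets is affine in each argument, and the first set is compact, then the minimum over the first set and the supremum over the second commute \citep{Sion}.
\item[(c)] Let $\zeta,\zeta_1,\zeta_2,\dots$ be i.i.d.\ with an everywhere finite moment generating function, $\E\zeta<0$ and $\Pr(\zeta>0)>0$. By Cram\'er's theorem \citep{DZ},
\[
\lim_{s\to\infty}s^{-1}\log\Pr(\zeta_1+\dots+\zeta_s\ge1)=\inf_{a\ge1}\log\E a^\zeta .
\]
\end{itemize}

It suffices to prove our upper bounds on finite spaces. Fix a dense sequence in $\X$, and let $\phi_l$ map each point to the nearest of its first $l$ terms, breaking ties by index. By dominated convergence, $d(x,\phi_l(x))\to0$ in $L^p(P)$ and $L^p(Q)$. Replace both distributions and both samples by their images under $\phi_l$. This preserves Assumption~\ref{ass}. Using the same weights before and after the replacement, the triangle inequality shows that $T_p(b)^{1/p}$ and $\nu_{k,p}(Q)^{1/p}$, for $k\le m$, each change by at most
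\[
\|d(X,\phi_l(X))\|_{L^p}+\big\|\max_{j\le m}d(Z_j,\phi_l(Z_j))\big\|_{L^p},\qquad X\sim Q .
\]
For fixed $m$, this tends to zero. With $p=1$, the expected minimum of \eqref{eq:tradeoff} changes by at most $L$ times the same quantity. Moreover, if $Q=gP$, the new density is a conditional expectation of $g$, so its $L^2$ norm does not increase.

\subsection*{EC.2. Main Proofs}
\subsection*{EC.2.1. Proofs of Section~\ref{sec:main}}

We begin with three lemmas, in which $\X$ is finite. A family of sets is \emph{laminar} if any two of its members are nested or disjoint.

\begin{lemma}[Hierarchy]\label{lem:tree}
Let $t_1\le t_2\le\cdots$ be a finite or infinite sequence in $(0,1)$, and put
\[
R_i(x)=\min\{r\ge0:P(B(x,r))\ge t_i\}.
\]
There is a laminar family $\mathcal L$ containing $\X$ such that, for every $x$ and $i$, some $A_i(x)\in\mathcal L$ satisfies
\[
x\in A_i(x),\qquad P(A_i(x))\ge t_i,\qquad\operatorname{diam}A_i(x)\le50\cdot12^{i-1}R_i(x).
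\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:tree}]
The functions $R_i$ are $1$-Lipschitz and nondecreasing in $i$. Put $s_i=6^{i-1}$.

\emph{Step 1: centers.} For each $i$, scan $\X$ in nondecreasing order of $R_i$. Keep $z$ if its distance from every previously kept point exceeds $2s_iR_i(z)$. The resulting set $\mathcal C_i$ has two properties:
\begin{itemize}
\item[(A)] every $x$ has some $z'\in\mathcal C_i$ with $R_i(z')\le R_i(x)$ and $d(x,z')\le2s_iR_i(x)$;
\item[(B)] distinct $z,z'\in\mathcal C_i$ satisfy $d(z,z')>2s_i\max\{R_i(z),R_i(z')\}$.
\end{itemize}

\emph{Step 2: trajectories.} Fix a map $\psi_i$ that sends each point to a nearest member of $\mathcal C_i$. Define $x^0=x$ and $x^i=\psi_i(x^{i-1})$. We claim that
\begin{equation}\label{eq:traj}
d(x,x^{i-1})\le\tfrac12(s_i-1)R_i(x),\qquad d(x^{i-1},x^i)\le\tfrac52s_iR_i(x).
\end{equation}
The first inequality is trivial for $i=1$. If it holds at level $i$, then the center $z'$ from (A) gives
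\[
d(x^{i-1},x^i)\le d(x^{i-1},z')\le\tfrac52s_iR_i(x),
\]
which is the second. Adding the two gives $d(x,x^i)\le\frac12(6s_i-1)R_i(x)$, which implies the first inequality at level $i+1$.

If $x^i\ne z'$, then (B) yields
\[
2s_iR_i(x^i)<d(x^i,z')\le2d(x^{i-1},z')\le5s_iR_i(x).
\]
If $x^i=z'$, then (A) applies. In both cases,
\begin{equation}\label{eq:center}
R_i(x^i)\le\tfrac52R_i(x).
\end{equation}
Next let $z\in\mathcal C_i$ and $y\in B(z,R_i(z))$. Then $R_i(y)\le2R_i(z)$, so \eqref{eq:traj} gives $d(z,y^{i-1})\le s_iR_i(z)$. By (B), $z$ is the unique nearest center to $y^{i-1}$. Therefore
\begin{equation}\label{eq:core}
y^i=z\quad\text{for all }y\in B(z,R_i(z)).
\end{equation}

\emph{Step 3: the laminar family.} Put $\mathcal C_0=\X$. Form a forest on the pairs $(v,i)$ with $v\in\mathcal C_i$ by joining $(v,i-1)$ to its parent $(\psi_i(v),i)$. Give this edge the weight $2^id(v,\psi_i(v))$. For $\rho\ge0$, call $x$ and $y$ equivalent if $(x,0)$ and $(y,0)$ are connected by edges of weight at most $\rho$. These partitions become coarser as $\rho$ increases. Their classes, together with $\X$, form a laminar family $\mathcal L$.

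A simple path in the forest goes up and then down, so it uses at most two edges at each level. Each class at threshold $\rho$ thus has diameter at most $2\sum_{i\ge1}2^{-i}\rho=2\rho$.

Fix $x$ and $i$, and set $z=x^i$ and $\rho=25\cdot12^{i-1}R_i(x)$. By \eqref{eq:traj}, every edge on the path from $(y,0)$ to $(y^i,i)$ has weight at most $5\cdot12^{i-1}R_i(y)$. This is at most $\rho$ for $y=x$. It is also at most $\rho$ for $y\in B(z,R_i(z))$, since then $R_i(y)\le5R_i(x)$ by \eqref{eq:center}. By \eqref{eq:core}, all these paths end at $(z,i)$. The class of $x$ therefore contains $B(z,R_i(z))$, which has mass at least $t_i$. Take this class as $A_i(x)$.
\end{proof}

Write $S(A)=\#\{j\le m:Z_j\in A\}$. Given a demand distribution $\mu$ and a cap $b$, call $A$ \emph{deficient} if $\mu(A)>bS(A)$.

\begin{lemma}[Allocation]\label{lem:alloc}
Let $\mathcal L$ be a laminar family containing $\X$, let $\mu$ be a probability measure, and suppose that $bm\ge1$. There are probability vectors $\pi(x,\cdot)\in\Delta_m$, for $\mu(x)>0$, such that $\sum_x\mu(x)\pi(x,j)\le b$ for all $j$. Moreover, if $x\in A\in\mathcal L$ and $A$ is not deficient, then $\pi(x,\cdot)$ is supported on $\{j:Z_j\in A\}$.
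\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:alloc}]
Give each source point capacity $b$. Process the sets in nondecreasing order of cardinality. At each set, assign as much of its unserved demand as possible to its unused capacity. When $A$ is reached, each earlier set is contained in $A$ or disjoint from it, so no assignment has crossed its boundary. If $A$ is not deficient, all its demand is therefore served inside it. Since $\X$ is not deficient, all demand is eventually served. Let $\pi(x,j)$ be the fraction of the demand at $x$ assigned to $j$.
\end{proof}

\begin{lemma}[Deficiency]\label{lem:def}
Suppose that Assumption~\ref{ass} holds, and take $\mu=Q_n$. A fixed set $A$ with $P(A)=t>0$ is deficient with probability at most $(1-t)^{\kappa_c(\lambda)m}$. For $n<\infty$, this bound holds conditionally on any one target point.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:def}]
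The assumption implies $\lambda bm\ge1$. If $t=1$, then $A$ is almost surely not deficient. Otherwise write $1-t=e^{-y}$. Let $J$ be a Poisson variable of mean $y$ conditioned to be positive, and put $F(a)=\E a^J=(e^{ay}-1)/(e^y-1)$. Then
\begin{equation}\label{eq:F}
1-t+tF(a)=(1-t)^{1-a}\quad(a>0),\qquad\E J=y/t.
\end{equation}

\emph{(i) The case $n<\infty$.} Condition on one target point, and let $K$ count the other target points in $A$. Deficiency implies $1+K>cS(A)$, and hence $K\ge cS(A)$, because these are integers. For $u\ge1$, Markov's inequality gives
\begin{align*}
\Pr\big(K\ge cS(A)\big)&\le\big(1+Q(A)(u-1)\big)^n(1-t+tu^{-c})^m\\
&\le(1-t+tu)^{\lambda cm}(1-t+tu^{-c})^m .
\end{align*}
The second step uses $Q(A)\le(\lambda cm/n)t$ and Bernoulli's inequality with exponent $\lambda cm/n\ge1$. Choose $a=\lambda^{-1/(c+1)}$ and $u=F(a)\ge1$. Jensen's inequality gives $u^{-c}\le F(a^{-c})$. By \eqref{eq:F}, the last display is at most $1-t$ raised to the power
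\[
m\big[\lambda c(1-a)+1-a^{-c}\big]=m\kappa_c(\lambda).
\]

\emph{(ii) The case $n=\infty$.} Deficiency implies $S(A)<\lambda mt$. Choose $u=F(\lambda)\le1$. By Jensen's inequality, $u\ge\lambda^{y/t}$. Thus
\[
\Pr\big(S(A)<\lambda mt\big)\le u^{-\lambda mt}(1-t+tu)^m\le(1-t)^{m(\lambda\log\lambda+1-\lambda)}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The lower bound was noted in Section~\ref{sec:main}. For the upper bound, assume by EC.1 that $\X$ is finite. Put
\[
k_*=\kappa_c(\lambda)m,\qquad\ell_i=(1+\varepsilon)^{i-1},\qquad t_i=1-e^{-\ell_i/k_*}.
\]
Apply Lemma~\ref{lem:tree} to these masses. The resulting family does not depend on the samples. Then apply Lemma~\ref{lem:alloc} with $\mu=Q_n$. The weights $w_j=\sum_xQ_n(x)\pi(x,j)$ are feasible in \eqref{eq:T}.

Fix $x$ with $Q(x)>0$. If $n<\infty$, condition on a given target point being $x$. Let $I$ be the first $i$ for which $A_i(x)$ is not deficient. Lemma~\ref{lem:def} gives $\Pr(I>i)\le e^{-\ell_i}$, so $I$ is almost surely finite. By Lemmas~\ref{lem:tree} and~\ref{lem:alloc},
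\begin{equation}\label{eq:unit}
\sum_j\pi(x,j)\,d(x,Z_j)^p\le\big(50\cdot12^{I-1}R_I(x)\big)^p .
\end{equation}
The open ball of radius $R_i(x)$ around $x$ has mass less than $t_i$. Consequently,
\[
\E N_k(x)^p\ge R_i(x)^p(1-t_i)^k\ge R_i(x)^pe^{-(1-\varepsilon)\ell_i}.
\]
Use $\Pr(I=1)\le1$ and $\Pr(I=i+1)\le e^{-\ell_i}$, and note that $(1-\varepsilon)\ell_{i+1}-\ell_i=-\varepsilon^2\ell_i$. The expectation of \eqref{eq:unit} is then at most $C(p,\varepsilon)\,\E N_k(x)^p$, where
\[
C(p,\varepsilon)=50^p\Big(e+\sum_{i\ge1}12^{pi}\exp\{-\varepsilon^2(1+\varepsilon)^{i-1}\}\Big)<\infty .
\]
Integrating over $x\sim Q$, and averaging over the target points if $n<\infty$, completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Let $\X=\{0,1\}$ with $d(0,1)=1$. Fix a positive integer $s$, and let $P=Q$ give mass $s/m$ to the point $1$. With $k=\lceil\gamma m\rceil$ and $m\to\infty$,
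\[
m\,\nu_{k,p}(Q)=s(1-s/m)^k+(m-s)(s/m)^k\longrightarrow se^{-\gamma s}.
\]

If $c<\infty$, take $n=\lfloor\lambda cm\rfloor$ and $b=c/n$, so that Assumption~\ref{ass} holds. The target and source counts at $1$ converge to independent Poisson variables of means $\lambda cs$ and $s$. Whenever the target count exceeds $c$ times the source count, the cost is at least $1/n$. Hence
\[
\liminf_{m\to\infty}mT_p(b)\ge(\lambda c)^{-1}\Pr(\zeta_1+\dots+\zeta_s\ge1),
\]
where $\zeta=\operatorname{Poi}(\lambda c)-c\operatorname{Poi}(1)$ with independent terms. Here $\log\E a^\zeta=\lambda c(a-1)+a^{-c}-1$. Its minimum over $a\ge1$ is $-\kappa_c(\lambda)$.

If $c=\infty$, take $b=1/(\lambda m)$. The cost is at least $b(\lambda s-S(\{1\}))_+$. The same lower bound therefore holds with prefactor $\lambda^{-1}$ and $\zeta=\lambda-\operatorname{Poi}(1)$. Now $\log\E a^\zeta=\lambda\log a+a^{-1}-1$, with minimum $-\kappa_\infty(\lambda)$.

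In both cases, fact (c) bounds the limiting ratio from below by $\exp\{(\gamma-\kappa_c(\lambda))s-o(s)\}$. This diverges as $s\to\infty$.
\end{proof}

\subsection*{EC.2.2. Proofs of Section~\ref{sec:app}}

\begin{proof}[Proof of Proposition~\ref{prop:cube}]
Put $k=\lfloor\kappa_c(\lambda)m/2\rfloor$ and $q=\min\{p/D,1\}$. If $k=0$, the claim follows from $T_p(b)\le1$ and $\beta\ge1$.

Otherwise, draw $k+1$ points from $P$, and let $r_j$ be the distance from the $j$th point to the nearest other one. The open cubes of side $r_j$ centered at these points are disjoint and lie in a cube of side $2$. Thus $\sum_jr_j^D\le2^D$. Exchangeability and $Q\le\beta P$ give $\nu_{k,D}(Q)\le2^D\beta/(k+1)$. Jensen's inequality for $p\le D$, and $N_k\le1$ for $p>D$, now give
\[
\nu_{k,p}(Q)\le\Big(\frac{2^{D+1}\beta}{\kappa_c(\lambda)m}\Big)^q\le4^p\Big(\frac{\beta}{\kappa_c(\lambda)m}\Big)^q .
\]
Apply Theorem~\ref{thm:main} with $\varepsilon=1/2$.

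For optimality, use $T_p(b)\ge\nu_{m,p}(P)$. The uniform distribution satisfies $\Pr(N_m(x)>r)\ge1-m(2r)^D$, so $\nu_{m,p}(P)\ge2^{-p-1}(2m)^{-p/D}$. A distribution on two corners, one of mass $1/(2m)$, has $\nu_{m,p}(P)\ge1/(4m)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:pair}]
Since $a$ is injective, the noise in $\widehat\tau-\tau$ has conditional variance at most $2\sigma^2/n$. The remaining term is $n^{-1}\sum_i\{f(X_i)-f(Z_{a(i)})\}$. Its absolute value is at most
\[
\frac{\operatorname{Lip}(h)}n\sum_id(X_i,Z_{a(i)})+\frac1n\sum_i|f-h|(X_i)+\frac1n\sum_{j=1}^m|f-h|(Z_j).
\]
Take expectations, and use Theorem~\ref{thm:main} and $Q\le(m/n)P$. For consistency, $Q$ is concentrated on the support of $P$, so $\nu_{k,1}(Q)\to0$ by dominated convergence. It remains to note that bounded Lipschitz functions are dense in $L^1(P)$.
\end{proof}

For the next two proofs, let $\omega(Q)$ denote the minimum of \eqref{eq:tradeoff} over $\Delta_m$.

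\begin{lemma}\label{lem:l2}
If $gP$ is a probability measure with a finite first moment and $g\in L^2(P)$, then
\[
\E\,\omega(gP)\le370\,L\,\nu_{m,1}(gP)+22\,\sigma\|g\|_{L^2(P)}/\sqrt m .
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:l2}]
By EC.1, assume that $\X$ is finite. For $i\ge1$, put
\[
t_i=1-e^{-i/m},\qquad\lambda_i=1/(4i^2),\qquad b_i=4i^2/m,
\]
and define $R_i$ as in Lemma~\ref{lem:tree}. Apply that lemma separately to each one-term sequence $(t_i)$. This gives a laminar family $\mathcal L_i$ with sets $A_i(x)\ni x$ of mass at least $t_i$ and diameter at most $50R_i(x)$. Apply Lemma~\ref{lem:alloc} to $\mathcal L_i$ with demand $P$ and cap $b_i$, and call the resulting allocation $\pi_i$.

For $P(x)>0$, let $I(x)$ be the first $i$ for which $A_i(x)$ is not deficient under the cap $b_i$. The inequality $\log v\le v-1$ at $v=\lambda^{-1/2}$ gives $\kappa_\infty(\lambda)\ge1-2\sqrt\lambda$. Thus $\kappa_\infty(\lambda_i)\ge1-1/i$, and Lemma~\ref{lem:def} yields
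\begin{equation}\label{eq:tail}
\Pr(I(x)>i)\le e^{1-i}\qquad(i\ge0).
\end{equation}
Define a probability vector $w=\sum_{i\ge1}w^{(i)}$ by
\[
w_j^{(i)}=\sum_xP(x)g(x)\one\{I(x)=i\}\pi_i(x,j).
\]

\emph{Transport cost.} The mass at $x$ moves by at most $50R_{I(x)}(x)$. Fix $r\ge0$. If $R_l(x)\le r$ for all $l$, then $\Pr(R_{I(x)}(x)>r)=0$. Otherwise, let $i\ge0$ be the smallest integer with $R_{i+1}(x)>r$. Then $P(B(x,r))<t_{i+1}$, so $\Pr(N_m(x)>r)\ge e^{-i-1}$. By \eqref{eq:tail},
\[
\Pr\big(R_{I(x)}(x)>r\big)=\Pr(I(x)>i)\le e^2\Pr(N_m(x)>r).
\]
Integrating over $r$ and $x\sim gP$ gives $\E W_1(gP,P_w)\le50e^2\nu_{m,1}(gP)$, and $50e^2<370$.

\emph{Size of the weights.} By the Cauchy--Schwarz inequality and $\sum_xP(x)\pi_i(x,j)\le b_i$,
\[
\big(w_j^{(i)}\big)^2\le b_i\sum_xP(x)g(x)^2\one\{I(x)=i\}\pi_i(x,j).
\]
Summing over $j$ and using \eqref{eq:tail}, we get $\E\|w^{(i)}\|_2^2\le4i^2e^{2-i}\|g\|_{L^2(P)}^2/m$. Hence
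\[
\E\|w\|_2\le\sum_{i\ge1}2ie^{1-i/2}\,\frac{\|g\|_{L^2(P)}}{\sqrt m}\le22\,\frac{\|g\|_{L^2(P)}}{\sqrt m}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:minimax}]
Let $\widehat w$ minimize \eqref{eq:tradeoff}. The objective is continuous, and it is strictly convex on $\Delta_m$. Thus $\widehat w$ is unique and depends measurably on the design.

\emph{Upper bound.} By fact (a), $\mathcal R(\widehat\theta_{\widehat w})\le\E\omega(Q)$. Take any $g$ with a finite objective in the definition of $\Psi_m$. The triangle inequality gives $\omega(Q)\le L\,W_1(Q,gP)+\omega(gP)$. Since $N_m$ is $1$-Lipschitz, $\nu_{m,1}(gP)\le\nu_{m,1}(Q)+W_1(Q,gP)$. Lemma~\ref{lem:l2} therefore gives
\[
\E\omega(Q)\le370L\,\nu_{m,1}(Q)+371L\,W_1(Q,gP)+22\sigma\|g\|_{L^2(P)}/\sqrt m .
\]
Take the infimum over $g$.

\emph{Lower bound for a fixed design.} We use the modulus argument of \citet{Donoho}. Write $\sigma\|w\|_2=\sup_{\|v\|_2\le\sigma}\langle v,w\rangle$. The function $f$ enters the dual objective only through $\int f\,dQ$ and its $m$ sample values. Facts (a) and (b) thus give
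\[
\omega(Q)=\sup_{\operatorname{Lip}(f)\le L,\ \|v\|_2\le\sigma}\Big\{\int f\,dQ-\max_j\big(f(Z_j)-v_j\big)\Big\}.
\]
For a feasible pair $(f,v)$, put $h=\big(f-\max_j(f(Z_j)-v_j)\big)_+$. This function is $L$-Lipschitz, satisfies $\sum_jh(Z_j)^2\le\sigma^2$, and has $\int h\,dQ$ at least the expression in braces.

Let $p_+$ and $p_-$ be the Gaussian densities of the labels under $h$ and $-h$. Then $\int\min\{p_+,p_-\}\ge2\Phi(-1)>0.3$, where $\Phi$ is the standard normal distribution function. For any estimate, the two absolute errors sum to at least $2\int h\,dQ$. So the larger of the two conditional risks is at least $0.3\int h\,dQ$. Taking the supremum and then the expectation gives $\mathcal R_m^*\ge0.3\,\E\omega(Q)$.

\emph{Passing to the population.} Clearly $\E\omega(Q)\ge L\,\nu_{m,1}(Q)$. Let $H$ be the event $\|\widehat w\|_2\le2\E\|\widehat w\|_2$, so that $\Pr(H)\ge1/2$. The measure $\E[P_{\widehat w}\mid H]$ equals $gP$, where
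\[
g(z)=\frac1{\Pr(H)}\sum_{j=1}^m\E[\widehat w_j\one_H\mid Z_j=z].
\]
Convexity gives $W_1(Q,gP)\le2\E W_1(Q,P_{\widehat w})$. The Cauchy--Schwarz and Jensen inequalities give
\[
\|g\|_{L^2(P)}^2\le\frac{m\,\E[\|\widehat w\|_2^2\one_H]}{\Pr(H)^2}\le8m\big(\E\|\widehat w\|_2\big)^2 .
\]
Hence $\Psi_m\le3\E\omega(Q)$, and so $L\nu_{m,1}(Q)+\Psi_m\le4\E\omega(Q)\le14\mathcal R_m^*$.
\end{proof}

\begin{proof}[Proof of Example~\ref{ex}]
For $r\le1$, we have $P(B(x,r))\asymp r^D(x_1+r)^\gamma$. Integrating $(1-P(B(x,r)))^m$ over $r$ gives
\[
\E N_m(x)\asymp\min\{m^{-1/(D+\gamma)},(mx_1^\gamma)^{-1/D}\}.
\]
Since $\gamma>D$, the integral over $x$ is of order $m^{-2/(D+\gamma)}$.

Now put $s=m^{-1/(3+\gamma)}$, with $m$ large enough that $s\le1/2$. Translate the part of $Q$ in $\{x_1<s\}$ by $s$ in the first coordinate. This costs $s^2$ and produces a density $g$ with $\|g\|_{L^2(P)}^2\asymp s^{1-\gamma}$. Thus $\Psi_m=O(s^2)$. Conversely, $h(x)=(s-x_1)_+$ is $1$-Lipschitz and has $\|h\|_{L^2(P)}^2\le s^{3+\gamma}=1/m$. Every admissible $g$ therefore satisfies
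\[
s^2/2=\int h\,dQ\le W_1(Q,gP)+\|g\|_{L^2(P)}/\sqrt m .\qedhere
\]
\end{proof}

\subsection*{EC.3. Comparison with Nearest-Neighbor Weights}

\begin{proof}[Proof of Proposition~\ref{prop:nn}]
The space consists of a cluster $U=\{1,\dots,4m\}$ and $G=\lfloor m/(4\log m)\rfloor$ outer points. For distinct $u,v\in U$, set
\[
d(u,v)=\frac1m\Big(1+\frac{u+v}{8m}\Big)\in\Big[\frac1m,\frac2m\Big].
\]
Each outer point is at distance $1$ from every point of $U$ and at distance $2$ from every other outer point. This defines a metric. Both distributions are uniform within each of the two parts, with $P(U)=3/4$ and $Q(U)=1/4$. Thus $Q\le3P$ and $\Psi_m\le\sqrt{3/m}$.

A given outer point is unsampled with probability at most $e^{-m/(4G)}\le1/m$. The whole cluster is unsampled with probability $4^{-m}$. Hence $\nu_{m,1}(Q)\le3/m$, and Theorem~\ref{thm:minimax} gives $\mathcal R_m^*\le C_0/\sqrt m$.

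By Markov's inequality, $S(U)\ge2m/3$ with probability at least $1/4$. Fix such a design, and let $w$ be the $M$-nearest-neighbor weights. We consider two cases.

\emph{(i) $M\le4m/G$.} All unsampled points of $U$ rank the source points in the same order. They carry $Q$-mass at least $3/16$, so $\|w\|_2\ge3/(16\sqrt M)$. At $f=0$ the conditional risk is $\sqrt{2/\pi}\,\|w\|_2$. Since $M\le32\log m$ for large $m$, this is at least a constant times $1/\sqrt{\log m}$.

\emph{(ii) $M>4m/G$.} For a point of $U$, the fraction of its neighbors that lie in $U$ is at least $S(U)/m$. For an outer point $x$, this fraction is at least
\[
\min\{1-S(\{x\})/M,\ S(U)/M\}\ge S(U)/m-S(\{x\})/M .
\]
Each outer point has $Q$-mass at most $1/G$. Averaging over $Q$ therefore gives
\[
P_w(U)\ge\frac23-\frac{m}{GM}\ge\frac5{12}.
\]
The function $\one_U$ is $1$-Lipschitz, and its bias is at least $5/12-1/4=1/6$.

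In both cases the worst-case conditional risk is at least a constant times $1/\sqrt{\log m}$. Averaging over designs proves the claim.
\end{proof}

\end{document}
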